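# Sharp Laws for Robust Network Decisions near Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian random graph models are used to judge whether a network is about to fragment and whether it has communities. Both judgments are hardest near a phase transition. Papamichalis, Ruane, Lunagómez and Chandna showed that moving the posterior within a Kullback–Leibler ball of small radius $C$ multiplies the risk of a near-critical index by about $1+2\sqrt C$, provided the loss has a uniform exponential moment. We ask what happens without that condition, which fails for standard posteriors.

First, we find the exact first-order inflation along every vanishing sequence of radii. This gives a necessary and sufficient condition for the $2\sqrt C$ law. For fragmentation-type indices the law ends at an explicit radius, beyond which the critical exponent of the inflation changes from $4$ to $2$. Second, for selecting between a sparse Erdős–Rényi graph and a two-block model with hidden labels, we show that the optimal error exponent is $(1+o(1))\varepsilon^3/96$ at distance $\varepsilon$ above the Kesten–Stigum threshold, for every fixed mean degree above one. Third, we compute the robust risk of the finite-graph Erdős–Rényi susceptibility under the exact posterior, through the critical window and for all radii $o(n)$.

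## 1 Introduction

Decisions about epidemics, infrastructure and social groups often rest on one summary of a fitted network model, such as an expected cluster size or a Bayes factor. Since the model is approximate, Watson and Holmes (2016) proposed reporting the largest expected loss over a Kullback–Leibler (KL) ball around the posterior.

Papamichalis, Ruane, Lunagómez and Chandna (2026), hereafter PRLC, brought this idea to networks. Their main result, Theorem 3.3, concerns an index with a simple pole at a fragmentation threshold. If the truth is at distance $\Delta_0$ from the threshold and the posterior contracts at rate $r_n\ll\Delta_0$, it states that

$$
\rho_{0,n}\asymp r_n^2\Delta_0^{-4},\qquad \rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}\sim2\rho_{0,n}\sqrt{C_n}\qquad(C_n\to0).\tag{1}
$$

Here $\rho_{0,n}$ and $\rho_{\mathrm{rob},n}$ are the baseline and worst-case risks. The theorem assumes a uniform exponential moment for the normalized loss. Ordinary posteriors leave a little mass at the threshold, where the index is very large, and that mass violates the assumption. We therefore ask:

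*What is the exact price of robustness near a phase transition, for the posteriors that network models actually produce?*

**Local perturbations versus rare events.** For a fixed distribution with exponential moments, the square-root expansion is due to Lam (2016). The Gaussian case with quadratic loss can be solved in closed form (Glasserman and Xu, 2014). With heavy tails, the worst case over a KL ball can be infinite (Kruse, Schneider and Schweizer, 2015). Near-critical networks fall between these cases. The loss is asymptotically chi-squared and bounded for each $n$, but its extreme values grow with $n$.

Our first goal is a formula for this intermediate situation. Theorem 3.2 removes the exponential moment condition, contains the inflation law in (1), and says exactly when that law holds. Theorems 3.4 and 5.1 evaluate the formula for indices with a pole and for the true susceptibility. The second evaluation uses random graph estimates of Janson and Luczak (2008) and Janson and Warnke (2018).

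**Model selection and the detection threshold.** PRLC also bound the robust error exponent for selecting between an Erdős–Rényi (ER) graph and a stochastic block model (SBM). Their bound is the exponent $J(\lambda)$ for known labels. With hidden labels, Mossel, Neeman and Sly (2015) proved that the two laws are contiguous below the Kesten–Stigum threshold and asymptotically singular above it. The KL rate can be read from the mutual information (Coja-Oghlan et al., 2018; Yu and Polyanskiy, 2024). The Bayes error depends instead on fractional moments of the likelihood ratio.

For the Sherrington–Kirkpatrick (SK) model, such moments were computed with replicas by Kondor (1983) and given a rigorous variational formula by Talagrand (2007); see also Chen et al. (2026) and Pei (2026). Parisi and Rizzo (2010) give replica calculations for diluted spin glasses. The usual comparison of sparse and Gaussian models (Guerra and Toninelli, 2004; Deshpande, Abbe and Montanari, 2017) needs large degrees.

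Our second goal is the sharp near-critical exponent at bounded degree. We show that the Gaussian comparison has error $O(\varepsilon^4)$ at every fixed mean degree above one, for assortative and disassortative models alike. This replaces the bound $J(\lambda)$, which is at least $1/16$ above the threshold, by the attained value $(1+o(1))\varepsilon^3/96$. We know of no earlier determination of this exponent.

Section 2 fixes notation. Section 3 treats network functionals, Section 4 model selection, and Section 5 the susceptibility. Section 6 lists limitations. Proofs follow the references.

## 2 Background and setup

### 2.1 Baseline and robust posterior risk

Let $\Pi_n$ be a posterior or pseudo-posterior for $\theta$, computed from a graph $G_n$ on $n$ vertices. Let $R_n(\theta)$ be a functional with posterior mean $a_n^\star$. Following PRLC, set

$$
\rho_{0,n}=\operatorname{Var}_{\Pi_n}(R_n),\qquad
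\rho_{\mathrm{rob},n}(C)=\sup_{\mathrm{KL}(\widetilde\Pi\|\Pi_n)\le C}\int(R_n-a_n^\star)^2\,d\widetilde\Pi .
$$

The normalized loss is $X_n=(R_n-a_n^\star)^2/\rho_{0,n}$. Limits of quantities that depend on $G_n$ are in probability, and $\sim$ means that the ratio tends to one. Radii are positive and deterministic. The constant $K$ may change from line to line and never depends on $n$.

### 2.2 Sparse network models

Fix $c>0$ and $|\lambda|<c$. Under $P_0$, edges are independent with probability $c/n$. Under $P_1$, hidden labels $\sigma_i\in\{\pm1\}$ are independent and uniform, and given the labels, edges are independent with probabilities $(c+\lambda\sigma_i\sigma_j)/n$. Only the graph is observed. The signed distance to the Kesten–Stigum threshold is

$$
\varepsilon=\lambda^2/c-1 .
$$

## 3 General robustness theory without exponential moments

### 3.1 The exact inflation of the risk

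**Assumption 3.1 (Gaussian bulk).** We have $0<\rho_{0,n}<\infty$, the law of $X_n$ under $\Pi_n$ converges weakly to $\chi_1^2$, and $\int X_n^2\,d\Pi_n\to3$.

The exponential moment condition of PRLC says that, for some $s_0\in(0,1/2)$,

$$
\int e^{s_0X_n}\,d\Pi_n\le K\quad\text{with probability tending to one.}\tag{2}
$$

Their hypotheses imply Assumption 3.1. Indeed, the delta method gives a Gaussian limit for an affine function of $R_n$. By (2), all powers of the standardized functional are uniformly integrable, so convergence of types identifies its limit as $N(0,1)$.

Without (2), the tail enters through one number:

$$
\tau_n(C)=\inf_{y\ge C^{-1/2}}\ \frac1y\log\frac{C}{\Pi_n(X_n>y)} .
$$

**Theorem 3.2 (Exact robust inflation).** *Suppose Assumption 3.1 holds. Let $C_n\to0$ and put $s_n=\min\{\sqrt{C_n},\tau_n(C_n)\}$.*

1. ***Inflation.*** *With probability tending to one $s_n\ge0$, and*
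$$
\frac{\rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}}{\rho_{0,n}}=(1+o_P(1))\Big(s_n+\frac{C_n}{s_n}\Big).\tag{3}
$$
*Both sides are infinite when $s_n=0$.*

2. ***Sharp criterion.*** *The law $\rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}\sim2\rho_{0,n}\sqrt{C_n}$ holds if and only if $s_n/\sqrt{C_n}\to1$.*

3. ***Fixed radii.*** *Let $\omega(C)>1$ solve $\omega-1-\log\omega=2C$. If (2) holds, then $\rho_{\mathrm{rob},n}(C)/\rho_{0,n}\to\omega(C)$ for every fixed $C$ with $\omega(C)<1/(1-2s_0)$.*

**Interpretation.** Condition (2) forces $\tau_n(C_n)\ge s_0-o_P(1)$, so (3) recovers the law of PRLC. Part 3 strengthens their conclusion under their own hypotheses, since $\omega(C)=1+2\sqrt C+\frac43C+\cdots$. In general, the adversary spends $s_n^2$ of its budget on tilting the Gaussian bulk. It spends the rest on a rare event, where the gain is linear in the budget.

### 3.2 Two critical exponents for fragmentation-type indices

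An index $c_0/\Delta$ has infinite posterior mean if the posterior density of $\Delta$ stays positive as $\Delta\downarrow0$. On a finite graph the pole is rounded off at some scale $\eta_n$, for example $n^{-1/3}$. We therefore consider

$$
R_n(\theta)=\frac{c_0}{\max\{\Delta(\theta),\eta_n\}}+H(\theta),\qquad\theta\in\Theta\subset\mathbb R^p,
$$

where $c_0>0$, $\Delta$ is Lipschitz, and $H$ is bounded and Lipschitz.

**Assumption 3.3 (Regular near-critical posterior).** Let $\Delta_0\to0$ and $\eta_n/\Delta_0\to0$. For a constant $\varsigma>0$, let $N_n=\Delta_0^2/(\varsigma r_n)^2$ satisfy $N_n\gg\log(\Delta_0/\eta_n)$. There are statistics $\hat\theta_n$ with $\Delta(\hat\theta_n)\sim\Delta_0$ such that:

1. $(\Delta(\theta)-\Delta(\hat\theta_n))/(\varsigma r_n)\Rightarrow N(0,1)$ under $\Pi_n$;
2. $\int\exp\{\|\theta-\hat\theta_n\|^2/(Kr_n^2)\}\,d\Pi_n\le K$ with probability tending to one;
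3. $-N_n^{-1}\log\Pi_n(\Delta\le\eta_n+x\Delta_0)\to(1-x)^2/2$ for each $x\in[0,1)$.

An example is the posterior in the configuration-model experiment of PRLC, with $r_n=n^{-1/2}$ and $\varsigma=1$. Its density on $(0,1)$ is proportional to $\theta^De^{-(n+1)\theta}$, where $D\sim n$ is the degree sum and $\Delta=1-\theta$. The log-density has second derivative $-D/\theta^2$, so the three conditions follow from Taylor expansion at the mode.

**Theorem 3.4 (Crossover of the critical exponent).** *Suppose Assumption 3.3 holds, and put $C_n^\star=\frac14(\eta_n/\Delta_0)^4$.*

1. ***Baseline risk.*** $\rho_{0,n}\sim c_0^2\varsigma^2r_n^2\,\Delta_0^{-4}$.

2. ***Robust risk.*** *For every sequence $C_n=o(N_n)$,*
$$
\rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}\sim2c_0^2\varsigma^2r_n^2\times
\begin{cases}\Delta_0^{-4}\sqrt{C_n},&C_n\le C_n^\star,\\[2pt]
\Delta_0^{-2}\,\eta_n^{-2}\,(C_n+C_n^\star),&C_n\ge C_n^\star .\end{cases}
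$$

**Interpretation.** The exponent $4$ and the constant $2$ in (1) are correct exactly up to the radius $C_n^\star$, which tends to zero. Well beyond it, the inflation is linear in the radius and has exponent $2$. In particular, (2) fails under Assumption 3.3.

## 4 Minimax theory for sparse ER vs. SBM with hidden labels

### 4.1 The error exponent near the detection threshold

Let $e_n=\frac12\sum_G\min\{P_0(G),P_1(G)\}$ be the Bayes error under equal priors. Write $\underline J$ and $\overline J$ for the lower and upper limits of $-n^{-1}\log e_n$.

**Theorem 4.1 (Cubic law for the error exponent).** *The following hold for either sign of $\lambda$.*

1. ***Fractional moments.*** *For $c>1$ and $t\in(0,1)$ there are $\varepsilon_0,K>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$
\limsup_{n\to\infty}\Big|\frac1n\log\sum_GP_0(G)^{1-t}P_1(G)^t+\frac{t(1-t)}{12(2-t)^2}\,\varepsilon^3\Big|\le K\varepsilon^4 .
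$$

2. ***Optimal exponent.*** *For fixed $c>1$ and $\varepsilon\downarrow0$, both $\underline J$ and $\overline J$ equal*
$$
\frac{\varepsilon^3}{96}+O(\varepsilon^{7/2}).
$$

3. ***Threshold.*** *For all $c>0$ and $|\lambda|<c$, we have $\overline J=0$ if $\varepsilon\le0$ and $\underline J>0$ if $\varepsilon>0$.*

**Interpretation.** Neither the exponent $3$ nor the constant $1/96$ depends on the mean degree. Lemma 4.7 of PRLC asserts that hiding the labels leaves the exponent $J(\lambda)$ unchanged. That assertion is incorrect, as contiguity below the threshold already shows. Its proof identifies the law with fixed labels with the mixture over labels. The quantity $J(\lambda)$ remains an upper bound.

### 4.2 Robust minimax model selection

Let $\Pi_n$ be the exact posterior of the model index $M\in\{0,1\}$ under equal priors, and define

$$
\mathfrak R_n(C)=\inf_{\delta_n}\ \max_{m\in\{0,1\}}\ \mathbb E_{P_m}\Big[\sup_{\mathrm{KL}(\widetilde\Pi\|\Pi_n)\le C}\widetilde\Pi\big(M\ne\delta_n(G_n)\big)\Big].
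$$

We fix the posterior, as PRLC do in the proof of their Theorem 4.9. Allowing an arbitrary pseudo-posterior would make the risk zero.

**Theorem 4.2 (Robust minimax exponent).** *Let $C_n\le1$ and $-n^{-1}\log C_n\to\alpha\in[0,\infty]$. The lower and upper limits of $-n^{-1}\log\mathfrak R_n(C_n)$ are $\min\{\alpha,\underline J\}$ and $\min\{\alpha,\overline J\}$. The Bayes factor rule attains them.*

Near the threshold the robust exponent is therefore $\min\{\alpha,\varepsilon^3/96+O(\varepsilon^{7/2})\}$. No rule does better uniformly over a nonparametric class containing $P_0$ and $P_1$, because enlarging the class can only increase the maximum.

## 5 Robustness for the finite-graph susceptibility

We now dispense with the cutoff $\eta_n$. Let $S_n(\theta)$ be the expected size of the component of a given vertex in $G(n,\theta/n)$, and take $R_n=S_n$. The prior has a continuous positive density on $[\theta_-,\theta_+]$, where $0<\theta_-<1<\theta_+$, and $\Pi_n$ is the exact posterior.

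Let $\zeta(\theta)$ be the survival probability of a Poisson$(\theta)$ branching process, and put

$$
I(\theta)=\tfrac12(\theta-1-\log\theta),\qquad\kappa=\max_{1<\theta\le\theta_+}\frac{\zeta(\theta)^4}{I(\theta)} .
$$

The maximum is attained, since the ratio vanishes as $\theta\downarrow1$. Let $f(w)=\lim_nn^{-1/3}S_n(1+wn^{-1/3})$ be the scaling function of Janson and Warnke (2018).

**Theorem 5.1 (Susceptibility through the critical window).** *Let the true parameter be $\theta_0=1-\Delta_0$, where $\Delta_0\to0$ and $\liminf n^{1/3}\Delta_0>-\infty$.*

1. ***Baseline risk.*** *We have $\rho_{0,n}\sim v_n^2:=2S_n'(\theta_0)^2/n$, and*
$$
v_n^2\sim\frac{2}{n\Delta_0^4}\ \text{ if }n^{1/3}\Delta_0\to\infty,\qquad
v_n^2\sim2f'(-w)^2\,n^{1/3}\ \text{ if }n^{1/3}\Delta_0\to w\in\mathbb R .
$$

2. ***Robust risk.*** *Put $C_n^\star=(v_n^2/(\kappa n))^2$. For every sequence $C_n=o(n)$,*
$$
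\rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}\sim
\begin{cases}2v_n^2\sqrt{C_n},&C_n\le C_n^\star,\\ \kappa n\,(C_n+C_n^\star),&C_n\ge C_n^\star .\end{cases}
$$

**Interpretation.** Below the window, the square-root law holds only up to $C_n^\star\sim4\kappa^{-2}n^{-4}\Delta_0^{-8}$. At larger radii the adversary moves mass to graphs with a giant component. PRLC suggest the calibration $C_n=c_\star/n$. Since $C_n^\star=O(n^{-4/3})$, this choice always lies in the second regime, and the inflation tends to $\kappa c_\star$ regardless of $\Delta_0$.

## 6 Discussion

Near a fragmentation threshold, a local Gaussian approximation determines the baseline risk but not the robust risk. The missing information is the tail index $\tau_n$. Near the detection threshold, the error exponent obeys a cubic law with a constant that does not depend on the degree.

Several questions remain open. Like PRLC, we evaluate the robust squared-error risk at the posterior mean. For configuration models we treat the rounded pole, and not the exact finite-graph susceptibility. Theorem 4.1 does not prove $\underline J=\overline J$ at fixed $\varepsilon>0$, and it gives no formula far from the threshold. We also do not know whether a polynomial-time test attains the constant $1/96$.

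## Supplementary proofs

For Theorems 3.2, 3.4 and 5.1 we pass to subsequences along which the hypotheses hold almost surely, and treat $\Pi_n$ as deterministic. In those proofs $\mathbb E$ is expectation under $\Pi_n$. We write

$$
X=X_n,\qquad\bar F(y)=\Pi_n(X>y),\qquad U(C)=\rho_{\mathrm{rob},n}(C)/\rho_{0,n}-1 .
$$

The Donsker–Varadhan inequality gives

$$
U(C)\le s^{-1}\big(C+\log\mathbb Ee^{sX}\big)-1,\qquad s>0.\tag{4}
$$

Mixing a perturbation with $\Pi_n$ gives $U(aC)\ge aU(C)$ for $0<a\le1$. In lower bounds we may therefore exceed the radius by a factor $1+o(1)$.

### Proof of Theorem 3.2

Write $C=C_n$, $\tau=\tau_n(C)$ and $y_0=C^{-1/2}$, and fix $\delta\in(0,1)$. Assumption 3.1 makes $X^2$ uniformly integrable. Hence $\bar F(y_0)=o(C)$, so $\ell_0:=\log(C/\bar F(y_0))\to\infty$ and eventually $\tau\ge0$.

**Step 1: Upper bound.** Assume $s_n>0$. Put $s=(1-\delta)s_n$ and $h(x)=e^{sx}-1-sx$. Then

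$$
\mathbb Eh(X)=\mathbb Eh(X\wedge y_0)+\int_{y_0}^\infty h'(y)\bar F(y)\,dy .
$$

Since $sy_0\le1$ and $s\to0$, uniform integrability shows that the first term is $(\frac32+o(1))s^2$.

For $y\ge y_0$ we have both $\bar F(y)\le Ce^{-\ell_0}$ and $\bar F(y)\le Ce^{-s_ny}$. A weighted geometric mean of these bounds shows that the integral is at most

$$
Ce^{-\delta\ell_0/2}\int_0^\infty se^{sy-(1-\delta/2)s_ny}\,dy\le\frac2\delta\,Ce^{-\delta\ell_0/2}=o(C).
$$

As $\mathbb EX=1$, we obtain $\log\mathbb Ee^{sX}\le s+(1+o(1))s^2+o(C)$. By (4), $U(C)\le(1+o(1))(s+C/s)$. Let $\delta\downarrow0$.

**Step 2: A perturbation.** Now put $s=s_n$. Choose a constant $A$ such that $g=X\wedge A-\mathbb E(X\wedge A)$ satisfies $\mathbb E(gX)\ge2-\delta$ for large $n$. Note that $\mathbb Eg^2\le\operatorname{Var}X\to2$.

If $s=\sqrt C$, the density $1+sg$ has divergence at most $(1+o(1))C$ and raises the mean of $X$ by at least $(2-\delta)\sqrt C$. This is the required bound.

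If $0<s<\sqrt C$, then $s=\tau$. Choose $y\ge y_0$ with $\ell:=\log(C/\bar F(y))\le(1+\delta)sy$. Then $\ell\ge\ell_0$, so $p:=(C-s^2)/\ell=o(C)$. Consider the probability density

$$
D=(1-p)(1+sg)+p\,\frac{\mathbf 1\{X>y\}}{\bar F(y)} .
$$

**Step 3: Its cost and gain.** The divergence is $\mathbb E\varphi(D)$, where $\varphi(x)=x\log x-x+1$. On $\{X\le y\}$ we have $D-1=sg+O(p)$, so this set contributes at most $s^2+o(C)$. On $\{X>y\}$ we have $D\le2+p/\bar F(y)\le2+e^\ell/\ell\le e^\ell$, so $\varphi(D)\le D\ell+1$. This set contributes at most

$$
p\ell+(2\ell+1)Ce^{-\ell}=C-s^2+o(C).
$$

The divergence is thus at most $(1+o(1))C$. The gain is

$$
\mathbb E(DX)-1\ge(1-p)(2-\delta)s+p(y-1)\ge(1-o(1))\Big((2-\delta)s+\frac{C-s^2}{(1+\delta)s}\Big).
$$

Letting $\delta\downarrow0$ proves (3). If $s=0$, the same construction applies with $y/\ell$ arbitrarily large, and $U(C)=\infty$.

Part 2 follows because $(s_n+C/s_n)/\sqrt C\to2$ exactly when $s_n/\sqrt C\to1$.

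**Step 4: Fixed radii.** Put $\omega=\omega(C)$ and $s=(1-1/\omega)/2<s_0$. By (2) and weak convergence, $\log\mathbb Ee^{sX}\to\frac12\log\omega$, and the mean of $X$ under the tilt by $e^{sX}$ tends to $\omega$. The divergence of this tilt tends to $s\omega-\frac12\log\omega=C$. This gives the lower bound, and (4) gives the matching upper bound. ∎

### A criterion for computing the tail index

**Lemma S.1 (Two-scale losses).** *Let $Y=(R_n-b_n)/v_n\Rightarrow N(0,1)$ for some numbers $b_n,v_n$. Let $\tau^\star=\tau_n^\star\to0$ and $N_n\to\infty$. Suppose that for each $\delta\in(0,1/2)$ there are a constant $K$, sets $B_n$ and levels $z_n\ge N_n/(K\tau^\star)$ such that, for large $n$:*

- *(i) $\mathbb E[e^{Y^2/K};B_n]\le K$;*
- *(ii) $\mathbb E[e^{(1-\delta)\tau^\star Y^2};B_n^c]=o((\tau^\star)^2)$;*
- *(iii) $\Pi_n(Y^2>z_n)\ge e^{-(1+\delta)\tau^\star z_n}$.*

*Then $\rho_{0,n}\sim v_n^2$. For every $C_n=o(N_n)$, we have $U(C_n)\sim s+C_n/s$ with $s=\min\{\sqrt{C_n},\tau^\star\}$.*

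*Proof.* Since $Y^4\le K(\tau^\star)^{-2}e^{(1-\delta)\tau^\star Y^2}$, conditions (i) and (ii) make $Y^4$ uniformly integrable. Thus $\rho_{0,n}\sim v_n^2$, Assumption 3.1 holds, and $|X-Y^2|\le o(1)(1+Y^2)$ uniformly. As $\delta$ is arbitrary, (i)–(iii) also hold with $X$ in place of $Y^2$. By passing to subsequences, it suffices to treat two cases.

Suppose $C_n\to0$. For $y\ge C_n^{-1/2}$ and large $n$,

$$
\bar F(y)\le Ke^{-y/K}+o((\tau^\star)^2)\,e^{-(1-\delta)\tau^\star y}\le y^{-2}e^{-(1-2\delta)\tau^\star y}\le C_ne^{-(1-2\delta)\tau^\star y}.
$$

So $\tau_n(C_n)\ge(1-2\delta)\tau^\star$. If $\sqrt{C_n}\ge\tau^\star$, then $z_n\ge C_n^{-1/2}$, and (iii) gives $\tau_n(C_n)\le(1+\delta)\tau^\star$. Hence $s_n\sim s$, and Theorem 3.2 applies.

Suppose $C_n$ is bounded away from zero. By (i) and (ii), $\mathbb Ee^{(1-\delta)\tau^\star X}\to1$, so (4) gives $U(C_n)\le(C_n+o(1))/((1-\delta)\tau^\star)$. For the converse, mix $\Pi_n$ with $\Pi_n(\cdot\mid X>z_n)$, giving the latter weight $p=C_n/((1+\delta)\tau^\star z_n)\to0$. By convexity and (iii), the divergence is at most $C_n$. The mean of $X$ is at least $pz_n=C_n/((1+\delta)\tau^\star)$, which tends to infinity. ∎

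### Proof of Theorem 3.4

Apply Lemma S.1 with

$$
b_n=R_n(\hat\theta_n),\qquad v_n=c_0\varsigma r_n/\Delta_0^2,\qquad\tau^\star=\eta_n^2/(2\Delta_0^2).
$$

Since $r_n\ll\Delta_0\to0$, conditions 1 and 2 of Assumption 3.3 give $Y\Rightarrow N(0,1)$.

Take $B_n=\{\Delta>\eta_n+\delta\Delta_0/4\}$. On $B_n$ we have $|Y|\le K\|\theta-\hat\theta_n\|/r_n$, which gives (i).

Everywhere $|R_n-b_n|\le(1+o(1))c_0/\eta_n$. Equivalently, $\tau^\star Y^2\le(1+o(1))N_n/2$, and there is asymptotic equality on $\{\Delta\le\eta_n\}$. By condition 3, the left side of (ii) is at most

$$
\exp\Big\{\frac{N_n}2\big[1-\delta-(1-\delta/4)^2+o(1)\big]\Big\}\le e^{-\delta N_n/5}=o((\tau^\star)^2).
$$

Condition 3 at $x=0$ gives (iii) with $z_n=(1-\delta/3)N_n/(2\tau^\star)$. Since $C_n^\star=(\tau^\star)^2$, the lemma yields both claims. ∎

### An interpolating likelihood ratio

The next four lemmas prepare the proof of Theorem 4.1. Fix $c>1$ and $t_0\in(0,1/2]$. Constants $K$ now depend only on $c$ and $t_0$, and $o(1)$ refers to $n\to\infty$.

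Put $\vartheta=\lambda/c$. We take $\varepsilon>0$ small in terms of $c$ and $t_0$. In particular, $|\vartheta|$ and $c|\vartheta|^3=(1+\varepsilon)^{3/2}c^{-1/2}$ are bounded away from one.

For $0\le u\le c$ and $v\ge0$, take independent variables $A_{ij}\sim\mathrm{Poisson}(u/n)$ for $i<j$ and $g_{ij}\sim N(0,1)$ for $i,j\le n$. Define

$$
L=2^{-n}\sum_\sigma\exp\Big\{\sqrt{\tfrac v{2n}}\sum_{i,j}g_{ij}\sigma_i\sigma_j-\frac{vn}4\Big\}\prod_{i<j}(1+\vartheta\sigma_i\sigma_j)^{A_{ij}}e^{-u\vartheta\sigma_i\sigma_j/n}.
$$

Then $\mathbb EL=1$. At $(u,v)=(c,0)$ this is the likelihood ratio for the Poisson version of our testing problem. At $u=0$ it is a normalized SK partition function. Set

$$
\gamma=u\vartheta^2+v,\qquad\Lambda(t)=\Lambda_n(t;u,v)=n^{-1}\log\mathbb EL^t .
$$

Let $\mu$ be the probability measure on $\sigma$ proportional to the summands of $L$. Brackets $\langle\cdot\rangle$ denote averages over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $\mu$. Put

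$$
\mathbb E_tF=\frac{\mathbb E[L^tF]}{\mathbb EL^t},\qquad\nu(F)=\mathbb E_t\langle F\rangle,\qquad Q_S=\frac1n\sum_i\prod_{l\in S}\sigma_i^l,
$$

$$
m_k=\nu(Q_{[k]}^2)=n^{-2}\sum_{i,j}\mathbb E_t\langle\sigma_i\sigma_j\rangle^k,\qquad b=\nu(Q_{12}^4),
$$

where $[k]=\{1,\dots,k\}$. Expanding in correlations, which lie in $[-1,1]$, gives

$$
m_k\le m_4\quad(k\ge4),\qquad\nu(Q_S^4)\le b\quad(|S|\ge2).\tag{5}
$$

Realize the variables $\sqrt v\,g_{ij}$ as Brownian motions in $v$. The summands of $L$ are then martingales, and their logarithms have covariation $\frac n2Q_{12}^2\,dv$. Itô's formula and differentiation of the Poisson law give

$$
\partial_v\Lambda=\frac{t(t-1)}4m_2,\qquad
\partial_u\Lambda=\frac1{n^2}\sum_{i<j}\mathbb E_t\big[(1+\vartheta\langle\sigma_i\sigma_j\rangle)^t-1-t\vartheta\langle\sigma_i\sigma_j\rangle\big].\tag{6}
$$

By Taylor expansion, for $t\in[t_0,3/2]$,

$$
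|\partial_u\Lambda|\le Km_2,\qquad|\partial_u\Lambda-\vartheta^2\partial_v\Lambda|\le K(m_3+m_4+1/n).\tag{7}
$$

Finally, direct integration shows that $\mathbb EL^2$ is at most the mean of $e^{\gamma nQ_{12}^2/2}$ under independent uniform replicas. For such replicas, $\Pr(Q_{12}=r)\le e^{-n(r^2/2+r^4/12)}$. Hence

$$
\Lambda(2)\le\tfrac34(\gamma-1)_+^2+n^{-1}\log(n+1).\tag{8}
$$

This last bound holds for all $c>0$ and $|\lambda|<c$.

In view of (7), we need $m_3+m_4=O(\varepsilon^4)$. Lemma S.2 reduces this to a bound on $Q_{12}$. Lemma S.3 controls $Q_{12}$ at $t=3/2$, where it concentrates, and Lemma S.4 transfers the control to $t<1$.

**Lemma S.2 (Cavity estimates).** *For $\gamma\le2$ and $t\in[t_0,3/2]$, with $\bar b=b+1/n$,*

$$
m_3+m_4\le K\bar b,\qquad\big|(\gamma-1)m_2-(2-t)\gamma^2\,\nu(Q_{12}Q_{13}Q_{23})\big|\le K\bar b .
$$

*Proof.* **Step 1: Adding a vertex.** Add a uniform spin $s\in\{\pm1\}$, and include it in $\langle\cdot\rangle$. With fresh $A_i\sim\mathrm{Poisson}(u/n)$ and $g_i\sim N(0,1)$, its interaction with the old spins is

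$$
W(s,\sigma)=\exp\Big\{\sqrt{v/n}\;s\sum_ig_i\sigma_i-\frac v2\Big\}\prod_i(1+\vartheta s\sigma_i)^{A_i}e^{-u\vartheta s\sigma_i/n}.
$$

Let $i,j$ be independent and uniform in $[n]$, and put

$$
Z=\langle W\rangle,\qquad\xi=Z-1,\qquad N=\langle s\sigma_iW\rangle,\qquad M=\langle\sigma_i\sigma_jW\rangle .
$$

Then $|M|,|N|\le Z$. Write $\mathbf E$ for $\mathbb E_t$ combined with expectation over the new variables.

The enlarged system has partition function $LZ$, and $N/Z$ and $M/Z$ are pair correlations in it. Its $n+1$ vertices are exchangeable, since the diagonal terms $g_{ii}$ contribute only an independent factor. The event $i=j$ has probability $1/n$, and $\mathbf EZ^t\le K$ by (10) below. Therefore

$$
\mathbf E[N^kZ^{t-k}]=\mathbf E[M^kZ^{t-k}]+O(1/n),\qquad k=2,3,4.\tag{9}
$$

**Step 2: Polynomial moments.** Put $a_2=\gamma$, $a_k=u\vartheta^k$ for $k\ge3$, and $s_S=\prod_{l\in S}s^l$. For a set $B$ of replicas, integration over the $A_i$ and $g_i$ gives

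$$
\mathbb E\prod_{l\in B}W(s^l,\sigma^l)=\exp\Big\{\sum_{S\subset B,\ |S|\ge2}a_{|S|}s_SQ_S\Big\}.\tag{10}
$$

We compute $\mathbf E[N^k\xi^l]$ and $\mathbf E[M^k\xi^l]$ for $k+l\le6$ by expanding (10) with $B=[k+l]$. The rules are as follows.

- Averaging over $i,j$ gives the prefactor $s_{[k]}Q_{[k]}$ for $N^k$, and $Q_{[k]}^2$ for $M^k$.
- By inclusion–exclusion, the factor $\xi^l$ keeps only monomials that involve each of the replicas $k+1,\dots,k+l$.
- Averaging over the new spins keeps only monomials in which each replica occurs an even number of times, counting the prefactor.
- By (5) and Hölder's inequality, the remainder of total degree at least four in the $Q_S$ contributes $O(b)$. A cubic monomial contributes $O(\sqrt{m_3b})$ if one of its sets has size three, and $O(\sqrt{m_4b})$ if one has size at least four.

These rules give $\mathbf EM^k=m_k+O(b)$ and $\mathbf E[M^k\xi^l]=O(b)$ for $k\ge2$ and $l\ge1$. They also give

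$$
\begin{aligned}
\mathbf EN^2&=\gamma m_2+O(b),&\mathbf E[N^2\xi]&=\gamma^2\nu(Q_{12}Q_{13}Q_{23})+O(b),\\
\mathbf EN^3&=a_3m_3+O(\sqrt{m_3b}+b),&\mathbf E\xi^4&=O(m_4+\sqrt{m_3b}+b),\\
\mathbf EN^4&=a_4m_4+O(\sqrt{m_4b}+b),&\mathbf E[N^4\xi^l]&=O(\sqrt{m_4b}+b)\quad(l=1,2).
\end{aligned}
$$

For $\mathbf E\xi^4$, the only quadratic monomial is $Q_{1234}^2$. A cubic monomial must cover four replicas twice, so it contains a set of size at least three.

**Step 3: Removing the powers of $Z$.** For $|Y|\le Z$ and any $\eta>0$,

$$
\begin{aligned}
|Y^2Z^{t-2}-Y^2-(t-2)Y^2\xi|+|Y^3Z^{t-3}-Y^3|&\le K(Y^4+\xi^4),\\
|Y^4Z^{t-4}-Y^4-(t-4)Y^4\xi|&\le K_\eta Y^4\xi^2+\eta\xi^4 .
\end{aligned}\tag{11}
$$

The first bound is Taylor's theorem when $Z\ge1/2$. When $Z<1/2$, its left side is bounded and $\xi^4\ge1/16$. For the second, choose $z_0\le1/2$ with $6z_0^{t_0}\le\eta/16$. When $Z<z_0$ the left side is at most $6z_0^{t_0}\le\eta\xi^4$, and when $Z\ge z_0$ Taylor's theorem applies.

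**Step 4: Closing the estimates.** Insert (11), with $Y=N$ and $Y=M$, into (9). The case $k=3$ gives

$$
(1-a_3)m_3\le K(m_4+\sqrt{m_3b}+\bar b).
$$

Both $a_3$ and $a_4$ are at most $c|\vartheta|^3$, which is bounded away from one. So $m_3$ and $\mathbf E\xi^4$ are at most $K(m_4+\bar b)$. The case $k=4$ now gives

$$
(1-a_4)m_4\le K_\eta(\sqrt{m_4b}+\bar b)+K\eta(m_4+\bar b).
$$

For small $\eta$ this yields $m_4\le K\bar b$. Hence $m_3$, $\mathbf E\xi^4$, $\mathbf EN^4$ and $\mathbf EM^4$ are all at most $K\bar b$. The case $k=2$ is then the second claim. ∎

**Lemma S.3 (The moment of order $3/2$).** *For fixed $(u,v)$ with $\gamma\le1+2\varepsilon$, we have $\Lambda(3/2)\le K\varepsilon^3+o(1)$. For $t\in[0,1]$, we have $\Lambda(t)\ge-K\varepsilon^3-o(1)$.*

*Proof.* **Step 1: Concentration of $Q_{12}^2$.** We use a stochastic stability computation in the style of Aizenman and Contucci (1998). Itô's formula gives

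$$
\frac2n\partial_vm_2=\nu(Q_{12}^4)-2(2-t)\nu(Q_{12}^2Q_{13}^2)+\frac{(2-t)(3-t)}2\nu(Q_{12}^2Q_{34}^2)-\frac{t(t-1)}2m_2^2 .
$$

Take $t=3/2$, and call the three expectations $x_1,x_2,x_3$ in order. Then $x_1\ge x_3\ge m_2^2$, and

$$
x_1-2x_2+x_3=\tfrac14\nu\big((Q_{12}^2-Q_{13}^2-Q_{24}^2+Q_{34}^2)^2\big)\ge0 .
$$

Therefore

$$
\tfrac2n\partial_vm_2=x_1-x_2+\tfrac38(x_3-m_2^2)\ge\tfrac12(x_1-x_3)+\tfrac38(x_3-m_2^2)\ge\tfrac38\operatorname{Var}_\nu(Q_{12}^2).
$$

So $m_2$ is nondecreasing in $v$. Fix $u$. Since $0\le m_2\le1$, there are $v_n$ with $\gamma_n=u\vartheta^2+v_n\in[1+2\varepsilon,1+3\varepsilon]$ at which $\operatorname{Var}_\nu(Q_{12}^2)\to0$.

**Step 2: The size of the overlap.** Take a subsequence along which $m_2(u,v_n)\to q^2$, with $q\ge0$, and the array $(Q_{ll'})$ converges in law under $\nu$. We have $0\le\Lambda(3/2)\le\frac34\Lambda(2)$ by Jensen's inequality. So monotonicity, (6) and (8) give

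$$
\tfrac3{16}\,\varepsilon\,m_2(u,v_n)\le\Lambda_n(3/2;u,v_n+\varepsilon)\le K\varepsilon^2+o(1).
$$

Thus $q^2\le K\varepsilon$.

The limiting array, with ones on the diagonal, is exchangeable and positive semidefinite. By the Dovbysh–Sudakov theorem (Panchenko, 2013, Theorem 1.7), its off-diagonal entries are inner products of conditionally independent draws from a random measure on a separable Hilbert space. These entries have absolute value $q$. By continuity, $|h\cdot h'|=q$ for all $h,h'$ in the support of the measure, including $h=h'$. Equality in Cauchy–Schwarz confines the support to two opposite vectors. Hence $\nu(Q_{12}Q_{13}Q_{23})\to q^3$.

Lemma S.2 now gives $\frac12q^3\le3\varepsilon q^2+Kq^4$. As $q^2\le K\varepsilon$ is small, it follows that $q\le K\varepsilon$.

**Step 3: Integration.** By monotonicity in $v$, we have $\limsup_nm_2\le K\varepsilon^2$ at every $(u,v)$ with $\gamma\le1+2\varepsilon$. By (8), $\Lambda(3/2)=o(1)$ when $\gamma\le1$. For $\gamma>1$, integrate (6) and (7) along the segment from $(u,v)/\gamma$ to $(u,v)$, which has length $O(\varepsilon)$. This proves the first claim.

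For the second, convexity in $t$ and $\Lambda(1)=0$ give $\Lambda(t)\ge-2(1-t)\Lambda(3/2)$. ∎

**Lemma S.4 (The overlap is of order $\varepsilon$).** *For fixed $(u,v)$ with $\gamma=1+\varepsilon$ and $t\in[t_0,1]$, we have $\nu(|Q_{12}|>K\varepsilon)\to0$.*

*Proof.* Suppose $\nu(|Q_{12}|>r)\ge4\delta$ along a subsequence, for some $r,\delta>0$. We show that $r\le K\varepsilon$.

Under $\mathbb E_t$, the event $\mu^{\otimes2}(|Q_{12}|>r)\ge2\delta$ has probability at least $2\delta$, and the event $L^t<\delta\,\mathbb EL^t$ has probability at most $\delta$. Let $\mathcal E$ be the first event minus the second. Then

$$
\mathbb E[L^{3/2};\mathcal E]\ge(\delta\,\mathbb EL^t)^{3/(2t)}.\tag{12}
$$

**Step 1: A direction carrying mass.** Fix a realization in $\mathcal E$. The vectors $x=\sigma\sigma^\top/n\in\mathbb R^{n\times n}$ have norm one, and $x^1\cdot x^2=Q_{12}^2$. Let $P$ project onto the top $d=\lceil4/(\delta r^4)\rceil$ eigenvectors of the trace-one operator $\langle x\otimes x\rangle$. The squares of the remaining eigenvalues sum to at most $1/d$, so

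$$
\big\langle(x^1\cdot x^2-Px^1\cdot Px^2)^2\big\rangle\le1/d .
$$

By Markov's inequality, $Px^1\cdot Px^2\ge r^2/2$ has $\mu^{\otimes2}$-probability at least $\delta$. Hence $\mu(\|Px\|\ge r/2)\ge\delta/2$. The unit sphere in the range of $P$ has a $\frac12$-net of size at most $5^d$. Some unit vector $w$ in this net therefore satisfies

$$
\mu(x\cdot w\ge r/4)\ge\delta':=5^{-d}\delta/2 .
$$

**Step 2: Adding Gaussian signal.** Increasing $v$ by $\varepsilon$ multiplies $L$ by

$$
V=\big\langle\exp\{\sqrt{\varepsilon n/2}\;g'\cdot x-\varepsilon n/4\}\big\rangle,
$$

where $g'$ is a fresh standard Gaussian vector. The event $\mathcal D=\{g'\cdot w\ge\sqrt{\varepsilon n/2}\;r/4\}$ has probability at most $e^{-\varepsilon nr^2/64}$. A Gaussian shift gives $\mathbb E_{g'}[V;\mathcal D]\ge\delta'/2$. By Hölder's inequality,

$$
\mathbb E_{g'}V^{3/2}\ge(\delta'/2)^{3/2}e^{\varepsilon nr^2/128}.
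$$

Together with (12), this yields

$$
\frac{\varepsilon r^2}{128}\le\Lambda_n(3/2;u,v+\varepsilon)-\frac3{2t}\Lambda_n(t;u,v)+o(1).
$$

By Lemma S.3 the right side is at most $K\varepsilon^3+o(1)$. ∎

The last lemma evaluates the Gaussian endpoint. The value is the familiar replica-symmetric one, and we verify it from Talagrand's formula.

**Lemma S.5 (Gaussian endpoint).** *For $t\in[t_0,1)$,*

$$
\lim_n\Lambda_n(t;0,1+\varepsilon)=-\frac{t(1-t)}{12(2-t)^2}\,\varepsilon^3+O(\varepsilon^4).
$$

*Proof.* Put $\gamma=1+\varepsilon$. For a distribution function $\alpha$ on $[0,1]$, let $\Phi$ solve

$$
\Phi_s+\tfrac\gamma2(\Phi_{xx}+\alpha\Phi_x^2)=0,\qquad\Phi(1,x)=\log\cosh x,
$$

and set $\mathcal P(\alpha)=\Phi(0,0)-\frac\gamma2\int_0^1s\,\alpha(s)\,ds$. Let $X_0=0$ and $dX_s=\gamma\alpha\Phi_x\,ds+\sqrt\gamma\,dB_s$, and put $\Gamma(s)=\mathbb E\,\Phi_x(s,X_s)^2$. We use three known results.

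- The limit equals $t\,(\inf_{\alpha(0)\ge t}\mathcal P(\alpha)-\gamma/4)$ (Talagrand, 2007; Chen et al., 2026, Theorem 2.1).
- The functional $\mathcal P$ is convex (Auffinger and Chen, 2015).
- Its derivative at $\alpha$ in the direction $\tilde\alpha-\alpha$ is $\frac\gamma2\int_0^1(\tilde\alpha-\alpha)(s)\,(\Gamma(s)-s)\,ds$ (Chen, 2017, Theorem 2).

**Step 1: A candidate.** Let $\alpha_q$ equal $t$ on $[0,q)$ and $1$ on $[q,1]$, and let $z\sim N(0,1)$. Up to a function of $s$ alone, $\Phi$ equals $\log\cosh x$ for $s\ge q$, and $t^{-1}\log\mathbb E\cosh^t(x+\sqrt{\gamma(q-s)}\,z)$ for $s\le q$. We obtain

$$
F(q):=t\Big(\mathcal P(\alpha_q)-\frac\gamma4\Big)=\log\mathbb E\cosh^t(\sqrt{\gamma q}\,z)-\frac{t\gamma q}2+\frac{t(1-t)\gamma q^2}4 .
$$

Gaussian integration by parts gives $F'(q)=\frac12\gamma t(1-t)\,(q-\psi(\gamma q))$, where

$$
\psi(y)=\frac{\mathbb E[\cosh^t(\sqrt y\,z)\tanh^2(\sqrt y\,z)]}{\mathbb E\cosh^t(\sqrt y\,z)}=y-(2-t)y^2+O(y^3).
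$$

So $q=\psi(\gamma q)$ has a root $q=\varepsilon/(2-t)+O(\varepsilon^2)$. Since $F(0)=0$, at this root

$$
F(q)=\frac{t(1-t)}2\Big(-\frac{\varepsilon q^2}2+\frac{(2-t)q^3}3\Big)+O(\varepsilon^4)=-\frac{t(1-t)\,\varepsilon^3}{12(2-t)^2}+O(\varepsilon^4).
$$

**Step 2: Optimality.** Every admissible $\tilde\alpha$ is at least $\alpha_q$ on $[0,q)$ and at most $\alpha_q$ on $[q,1]$. It therefore suffices to show that $\Gamma(s)\ge s$ for $s\le q$ and $\Gamma(s)\le s$ for $s\ge q$.

By Girsanov's theorem, $X_q$ has the law $N(0,\gamma q)$ tilted by $\cosh^t$. So $\Gamma(q)=\psi(\gamma q)=q$, and $\Gamma(0)=0$ by symmetry. By Itô's formula, $\Gamma'=\gamma\,\mathbb E\Phi_{xx}^2$ is continuous, and

$$
\Gamma''=\gamma^2\,\mathbb E[\Phi_{xxx}^2-2\alpha_q\Phi_{xx}^3]\qquad(s\ne q).
$$

The explicit formulas show that $\Phi_{xx}$ and $\Phi_{xxx}$ are bounded and tend to $1$ and $0$ as $(q,s,x)\to0$, uniformly in $t\in[t_0,1]$. The drift of $X$ is bounded by $2$. Hence there is $s_1>0$, independent of small $\varepsilon$, such that $\Gamma$ is concave on $[0,s_1]$. This gives the required signs on $[0,s_1]$.

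For $s\ge s_1$, the bound $|X_s|\ge|B_s|-2$ keeps $\mathbb E\cosh^{-4}X_s$ away from one. Thus $\Gamma'(s)=\gamma\,\mathbb E\cosh^{-4}X_s<1$ for small $\varepsilon$, and $\Gamma(s)\le s$ persists up to $s=1$. ∎

### Proof of Theorem 4.1

**Step 1: Passing to Poisson edges.** Replace each Bernoulli edge by a Poisson number of edges with the same mean. Under either model, and for any labels, the probability of a simple graph $G$ with $|G|$ edges changes by a factor $e^{O(1+|G|/n)}$.

The Poisson probability of a multigraph $A$ with support $G$ is at most that of $G$ multiplied by $\prod_{e\in G}(2c/n)^{A_e-1}/A_e!$. These factors sum to at most $e^{2c|G|/n}$.

Graphs with more than $n\log n$ edges have superexponentially small probability, while the empty graph has probability $e^{-O(n)}$. It follows that $\sum\min\{P_0,P_1\}$ and $\sum P_0^{1-t}P_1^t$ each change by a factor $e^{O(\log n)}$. We may therefore study $\mathbb E\min\{1,L\}$ and $\mathbb EL^t$ at $(u,v)=(c,0)$.

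**Step 2: Fractional moments.** Consider the segment $v=1+\varepsilon-u\vartheta^2$, $0\le u\le c$. At each of its points, Lemma S.4 gives $b\le K\varepsilon^4+o(1)$, and then Lemma S.2 gives $m_3+m_4\le K\varepsilon^4+o(1)$. Integrating (7), with bounded convergence,

$$
|\Lambda_n(t;c,0)-\Lambda_n(t;0,1+\varepsilon)|\le K\varepsilon^4+o(1).
$$

Lemma S.5 now proves part 1, with constants uniform in $t\in[t_0,1)$.

**Step 3: The Bayes error.** The function $t(1-t)/(12(2-t)^2)$ attains its maximum $1/96$ at $t=2/3$. Since $\min\{1,L\}\le L^{2/3}$, we get $\underline J\ge\varepsilon^3/96-K\varepsilon^4$.

For the converse, part 1 and stationarity at $2/3$ give

$$
\Lambda(\tfrac23\pm\sqrt\varepsilon)-\Lambda(\tfrac23)\le K\varepsilon^4+o(1).
$$

By Markov's inequality, the event $|\log L|\le2K\varepsilon^{7/2}n$ has probability tending to one under $\mathbb E_{2/3}$. Thus, for large $n$,

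$$
\mathbb E\min\{1,L\}=e^{n\Lambda(2/3)}\,\mathbb E_{2/3}\min\{L^{-2/3},L^{1/3}\}\ge\tfrac12\exp\{n\Lambda(2/3)-2K\varepsilon^{7/2}n\}.
$$

This proves part 2.

**Step 4: The threshold.** If $\varepsilon\le0$, then (8) and the Paley–Zygmund inequality give $\Pr(L\ge\frac12)\ge1/(4(n+1))$. Hence $\overline J=0$.

If $\varepsilon>0$, then $c>1$. Keep each edge with probability $p$, and add a $\mathrm{Poisson}((1-p)c/n)$ number of edges to each pair. This preserves the null law and replaces $\lambda$ by $p\lambda$. It cannot decrease the Bayes error. Choosing $p$ so that $p^2\lambda^2/c-1$ is small and positive, part 2 gives $\underline J>0$. ∎

### Proof of Theorem 4.2

The robust error is increasing in the posterior error, so the Bayes factor rule minimizes it for every graph. The posterior error of this rule is

$$
e(G)=\frac{\min\{P_0(G),P_1(G)\}}{P_0(G)+P_1(G)},
$$

and $\mathbb E_{P_0}e+\mathbb E_{P_1}e=2e_n$. Its robust error is $e^{\mathrm{rob}}=\max\{q:\mathrm{kl}(q,e)\le C\}$, where $\mathrm{kl}$ is the Bernoulli divergence.

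The Donsker–Varadhan inequality with parameter one gives $e^{\mathrm{rob}}\le C+2e$. Each pair of vertices contributes a bounded factor to the likelihood ratio, so $\log(1/e)\le Kn^2$. Since $\mathrm{kl}(q,e)\le q\log(1/e)$ for $q\ge e$, it follows that $e^{\mathrm{rob}}\ge\max\{e,C/(Kn^2)\}$ for $C\le1$. Therefore

$$
\max\{e_n,\ C_n/(Kn^2)\}\le\mathfrak R_n(C_n)\le C_n+4e_n .
$$

Taking logarithms proves the theorem. ∎

### Proof of Theorem 5.1

We use the following known facts, for bounded $\theta$ and large $n$.

- (a) $0\le S_n'\le2S_n^2$. Also $S_n(\theta)\le1/(1-\theta)$ for $\theta<1$, and $S_n(1+x)\le Knx^2$ for $x\ge n^{-1/3}$ (Janson and Warnke, 2018, (2.21) and Theorem 2.3).
- (b) $S_n'(\theta)\sim(1-\theta)^{-2}$ when $n^{1/3}(1-\theta)\to\infty$ (Janson and Luczak, 2008, (3.13) and Theorem 3.3).
- (c) $n^{-2/3}S_n'(\theta)\to f'(w)>0$ when $n^{1/3}(\theta-1)\to w\in\mathbb R$ (Janson and Warnke, 2018, Theorem 1.3).
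- (d) $S_n(\theta)/n\to\zeta(\theta)^2$, by the giant component theorem. The convergence is uniform because $S_n$ is monotone and $\zeta$ is continuous.

**Step 1: The posterior.** Let $\hat\theta=2|G_n|/(n-1)=\theta_0+O_P(n^{-1/2})$. The likelihood is proportional to $e^{-nI_n(\theta)}$, where $I_n(\theta)=\frac{n-1}2\mathrm{kl}(\hat\theta/n,\theta/n)$. On $[\theta_-,\theta_+]$, $I_n$ converges uniformly to $I$ together with two derivatives, and $I''(\theta)=1/(2\theta^2)$.

Consequently $I_n(\theta)\ge(\theta-\hat\theta)^2/K$, the posterior density is within constant factors of $\sqrt n\,e^{-nI_n}$, and $\sqrt{n/2}\,(\theta-\hat\theta)\Rightarrow N(0,1)$ under $\Pi_n$.

**Step 2: The bulk.** Put $d_n=\max\{\Delta_0,n^{-1/3}\}$. By (b) and (c), $S_n'(\theta_0)\asymp d_n^{-2}$, and $S_n'(\theta)\sim S_n'(\theta_0)$ whenever $\theta-\theta_0=o(d_n)$. Hence

$$
Y=(S_n(\theta)-S_n(\hat\theta))/v_n\Rightarrow N(0,1).
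$$

We check Lemma S.1 with

$$
N_n=n,\qquad\tau^\star=\frac{v_n^2}{\kappa n}\asymp\frac1{n^2d_n^4},\qquad B_n=\{\theta\le\hat\theta+d_n/2\}.
$$

On $B_n$, fact (a) gives $S_n\le K/d_n$, and hence $S_n'\le K/d_n^2$. So $|Y|\le K\sqrt n\,|\theta-\hat\theta|$ there, which proves (i).

**Step 3: The tail.** Outside $B_n$, put $x=\theta-\hat\theta>d_n/2$. Then $\theta\le1+Kx$, so $S_n(\theta)\le Knx^2$ by (a). We claim that, uniformly outside $B_n$,

$$
\tau^\star Y^2\le\frac{S_n(\theta)^2}{\kappa n}\le(1+o(1))\,nI_n(\theta).
$$

For $x$ below a small constant, this follows by comparing $Knx^4$ with $nx^2/K$. For larger $x$, it follows from (d) and the definition of $\kappa$.

The left side of (ii) is therefore at most $K\sqrt n\,e^{-\delta nd_n^2/K}$. This is $o((\tau^\star)^2)$, because $nd_n^2\ge n^{1/3}$ and $\tau^\star\ge n^{-2}/K$.

Finally, let $\theta^\star$ attain $\kappa$, and take $z_n=(1-\delta/3)\,nI(\theta^\star)/\tau^\star$. By (d), $Y^2>z_n$ on a fixed neighborhood of $\theta^\star$ in $[\theta_-,\theta_+]$, for large $n$. This neighborhood has posterior mass at least $e^{-n(I(\theta^\star)+o(1))}$, which proves (iii).

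Since $C_n^\star=(\tau^\star)^2$, Lemma S.1 gives $\rho_{0,n}\sim v_n^2$ and part 2. The asymptotics of $v_n^2$ in part 1 are (b) and (c). ∎
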